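# Minimax planning of consecutive decisions in deterministic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that explores the look-ahead tree of a deterministic system with $n$ node expansions can be misled by a reward placed just beyond its horizon. This is why one decision has worst-case regret of order $n^{-\alpha}$, where $\alpha$ depends on the discount and branching factors. A planner, however, is run at every time-step. Can a system mislead it every time? We show that the answer is yes for deterministic planners and no for randomized ones. The minimax total regret of $T$ consecutive decisions, with $n$ expansions each, is of order
$$\frac TL\sum_{m=1}^{L}(mn)^{-\alpha},\qquad L=\min(T,\lceil\log n\rceil).$$
Thus optimistic planning, which is minimax optimal for one decision, is not minimax optimal in closed loop. The optimal rate is attained, without knowing the branching factor, by probing at random beyond the horizon and remembering one plan. Both the randomization and the memory are necessary.

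## 1 Introduction

We consider the control of a deterministic system with $K$ actions and discount factor $\gamma$, given a generative model. At each time-step the controller expands $n$ nodes of the look-ahead tree, executes one action, and continues from the next state. Hren and Munos [HM08] showed that optimistic exploration selects an action with regret $O(n^{-\alpha})$, where
$$\alpha=\frac{\log 1/\gamma}{\log\kappa}$$
and $\kappa\in(1,K]$ is the branching factor of the tree of near-optimal nodes. They also showed that a reward hidden below the explored tree forces the rate corresponding to $\kappa=K$, a device that also appears in [KMN02]. To analyze the resulting policy, they charge the worst-case regret to every step.

The question of this paper is whether that charge is justified. A lower bound for one decision designs the system around one state. To mislead a planner at every step, a single system must keep rewards just out of sight along a trajectory that the planner chooses.

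Later work on this problem mostly concerns one decision or the value of one state; see [BM10, Mun14, BGHV19, LM20, Bel26]. The closest studies of the closed loop execute several actions of each plan [WBB15, BPD16] or reuse subtrees [LILR18]. The cumulative regret bounds of [EGM20] rely on revisiting states and grow with their number. To our knowledge, when the state space is unrestricted, the best available bound on the total regret of $T$ decisions is $O(Tn^{-\alpha})$.

Our main result improves this bound to the order given in the abstract, with a matching lower bound for all $n$ and $T$. For $T\le\log n$, the total regret grows like $T^{1-\alpha}$ if $\alpha<1$ and like $\log T$ if $\alpha=1$. If $\alpha>1$, **$\log n$ consecutive decisions have the same total regret as one**, up to a constant factor. For $T\ge\log n$, the minimax regret per decision is as follows.

| Planner | Regret per decision |
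|---|---|
| Deterministic, with any memory | $n^{-\alpha}$ |
| Randomized, without memory ($\kappa$ an integer) | $n^{-\alpha}\exp(-\Theta(\sqrt{\log\log n}))$ |
| Randomized, with memory, $\alpha<1$ | $(n\log n)^{-\alpha}$ |
| Randomized, with memory, $\alpha=1$ | $\log\log n/(n\log n)$ |
| Randomized, with memory, $\alpha>1$ | $n^{-\alpha}/\log n$ |

The case $\kappa=K$ covers all deterministic systems.

The gain comes from a dichotomy. If many paths are nearly optimal, random probes find one of them. If few are, a probe rarely succeeds, but a success has a lasting effect. Once the planner follows one of these few paths, the near-optimal tree stays thin for order $\log n$ steps, and during that time the search sees far beyond its usual horizon.

The ingredients of the algorithm are classical. Keeping a plan until a better one is found is used in fortified rollout [BTW97] and suboptimal predictive control [SMR99]. Sharing a budget between runs of geometrically increasing sizes is in the spirit of [LSZ93]. Our contribution is to show that their combination changes the minimax rate, and to determine that rate.

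Section 2 defines the problem. Sections 3 and 4 treat deterministic and randomized planners, and Section 5 treats planners without memory.

## 2 Planning along a trajectory

A system consists of a state space $X$, actions $A=\{1,\dots,K\}$ with $K\ge2$, dynamics $f:X\times A\to X$, and rewards $r:X\times A\to[0,1]$. We fix $\gamma\in(0,1)$ and write $V^*$ and $Q^*$ for the optimal value functions. *Expanding* a state returns its $K$ successors and rewards.

At time $t=0,1,\dots$, a planner in state $x_t$ performs at most $n$ expansions, where $n\ge2$. It then chooses $a_t$ and moves to $x_{t+1}=f(x_t,a_t)$. Its regret at that step and its total regret are
$$\Delta_t=V^*(x_t)-Q^*(x_t,a_t),\qquad R(n,T)=\mathbb E\sum_{t=0}^{T-1}\Delta_t .$$
The system is fixed in advance, and the expectation is over the planner's randomization. For $T=1$ this is the regret of [HM08].

We identify nodes of the look-ahead tree with words over $A$. Let $xw$ be the state reached from $x$ by the word $w$, and $u_x(w)$ the discounted reward collected on the way. Define the *loss* of $w$ and the tail bound
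$$\ell_x(w)=V^*(x)-u_x(w)-\gamma^{|w|}V^*(xw)\ge0,\qquad e_d=\frac{\gamma^d}{1-\gamma}.$$
There are words of zero loss of every length, and $\Delta_t=\ell_{x_t}(a_t)$. The definition gives
$$\ell_x(ww')=\ell_x(w)+\gamma^{|w|}\ell_{xw}(w'),\tag{1}$$
$$\ell_x(w)\le V^*(x)-u_x(w)\le\ell_x(w)+e_{|w|}.\tag{2}$$

Our algorithms select a non-empty word $p_t$, the *plan*, and execute its first letter. The *shortfall* of the plan is $G_t=V^*(x_t)-u_{x_t}(p_t)$. By (1) and (2), $\Delta_t\le G_t$. We say that a planner *keeps its plan* if $p_{t+1}$ always has a $u$-value at least that of $p_t$ with its first letter removed.

**Proposition 1.** *Along any trajectory,*
$$V^*(x_t)-\sum_{i\ge0}\gamma^ir(x_{t+i},a_{t+i})=\sum_{i\ge0}\gamma^i\Delta_{t+i}.$$
*If the planner keeps its plan, this quantity is at most $G_t$.*

*Proof.* The identity follows by iterating $V^*(x_t)=\Delta_t+r(x_t,a_t)+\gamma V^*(x_{t+1})$. Keeping the plan gives $u_{x_t}(p_t)\le r(x_t,a_t)+\gamma u_{x_{t+1}}(p_{t+1})$. Hence $G_t\ge\Delta_t+\gamma G_{t+1}$, which we iterate as well. □

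Thus the long-run average of $\Delta_t$ equals $1-\gamma$ times the average suboptimality of the discounted return actually obtained from the visited states.

For $\kappa\in[1,K]$ and $c\ge1$, let $\mathcal P(\kappa,c)$ be the class of systems such that
$$|\{w\in A^d:\ell_x(w)\le e_d\}|\le c\kappa^d\qquad\text{for all }x\text{ and }d.$$
These words form the tree $\mathcal T_\infty$ of [HM08], whose growth we bound from every state. The class $\mathcal P(K,1)$ contains all systems.

Throughout, $k$ is the smallest integer with $\gamma^k\le(1-\gamma)/8$, and $c'=cK^k$. If a word of length $d\ge k$ has loss at most $3e_d$, its prefix of length $d-k$ has loss at most $e_{d-k}$. Therefore, in $\mathcal P(\kappa,c)$,
$$|\{w\in A^d:\ell_x(w)\le3e_d\}|\le c'\kappa^d\qquad\text{for all }x\text{ and }d.\tag{3}$$

Except in Proposition 2 we assume $\kappa>1$, so that $\gamma=\kappa^{-\alpha}$. We write
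$$L=\min(T,\lceil\log n\rceil),\qquad\Lambda(L)=\sum_{m=1}^Lm^{-\alpha}.$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$, the constants $C$, and the phrase "$n$ large" involve only $\gamma,K,\kappa,c$. Since $\Delta_t\le e_0$, our upper bounds for $\kappa>1$ only need to be proved for $n$ large.

## 3 Deterministic planning

### 3.1 Pruned look-ahead search

We use a level-by-level form of optimistic search.

> **Algorithm 1: Sweep from $x$ with a given budget**
>
> Let $B_0$ contain the empty word. For $d=0,1,\dots$, until the budget is exhausted:
>
> 1. Expand the nodes of $B_d$.
> 2. Let $B_{d+1}$ consist of those children whose $u_x$-value is within $2e_{d+1}$ of the largest among all these children.

Write $B_d(x)$ for the sets produced with an unlimited budget, and put $c_1=c'\kappa/(\kappa-1)$.

**Lemma 1.** *The set $B_d(x)$ contains every word of length $d$ with loss at most $e_d$, and all its words have loss at most $3e_d$. A sweep that completes level $d$ finds a non-empty word with $u_x$-value at least $V^*(x)-e_d$. In $\mathcal P(\kappa,c)$, completing level $d$ takes at most $c_1\kappa^d$ expansions.*

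*Proof.* We prove the inclusions by induction, the case $d=0$ being clear. If $|w|=d$ and $\ell_x(w)\le e_d$, the parent of $w$ is in $B_{d-1}(x)$, and $u_x(w)\ge V^*(x)-2e_d$ by (2). No $u_x$-value exceeds $V^*(x)$, so $w$ is retained.

In particular $B_d(x)$ contains a word of zero loss, whose $u_x$-value, like those of its children, is at least $V^*(x)-e_d$. Every retained word therefore has $u_x$-value at least $V^*(x)-3e_d$, and hence loss at most $3e_d$. Summing (3) bounds the cost. □

For $n$ large, let $D$ be the largest integer with $c_1\kappa^D\le n/4$. Then $D\asymp\log n$ and $e_D\asymp n^{-\alpha}$.

### 3.2 Systems with hidden rewards

All our lower bounds use the following systems. Take integers $g_t\in[1,K]$ such that
$$\kappa^d/K\le g_tg_{t+1}\cdots g_{t+d-1}\le K\kappa^d\qquad\text{for all }t,d.\tag{4}$$
An action $a$ is *admissible* at time $t$ if $a\le g_t$. The states are the words of admissible actions, and $x_0$ is the empty word. Each state $y$ carries a bonus $\xi(y)\in[0,1]$. From $x$, an admissible action $a$ leads to $xa$ with reward $(1+\xi(xa))/2$. Any other action leads to $x1$ with reward $0$.

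An inadmissible action has regret at least $1/2$. By (1), a word of length $d$ and loss at most $e_d$ can have inadmissible letters only in its last $k$ positions. So these systems lie in $\mathcal P(\kappa,K^{k+1})$. **In all lower bounds we assume that $c\ge K^{k+1}$ or that $\kappa=K$.**

In Sections 3 and 4 we put $\theta=\log\kappa/\log K$ and call $t$ a *branching time* if $\lceil\theta(t+1)\rceil>\lceil\theta t\rceil$. We take $g_t=K$ at branching times and $g_t=1$ otherwise. Then (4) holds, and there are at least $\theta T$ branching times before $T$.

Let $Y(y)$ be the supremum of $\sum_{i\ge0}\gamma^i\xi(y^{(i)})$ over paths of states starting at $y^{(0)}=y$. At a branching time $t$, let $y_t$ be the first child of $x_t$ different from $x_{t+1}$. Then
$$\Delta_t\ge\tfrac12\big(Y(y_t)-Y(x_{t+1})\big).\tag{5}$$

The subtrees rooted at the states $y_t$ are disjoint. In $T$ steps at most $2KnT$ bonuses are revealed, counting those on the real trajectory. Put $M=8Kn/\theta$ and call a subtree *crowded* if it contains more than $M$ revealed bonuses. At most $\theta T/4$ of the subtrees rooted at the $y_t$ become crowded during the run.

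Finally, let $H$ be the smallest integer with $\kappa^H\ge2KM$, so that $\kappa^H\asymp n$. By (4), an uncrowded subtree has at least $\kappa^d/(2K)$ unrevealed bonuses at each depth $d\ge H$.

### 3.3 Analysis

**Theorem 1.** *The minimax total regret of deterministic planners on $\mathcal P(\kappa,c)$ is of order $Tn^{-\alpha}$. The lower bound allows unlimited memory and any distribution of the $nT$ expansions over time.*

*Proof.* Following the best word found by a sweep gives $\Delta_t\le e_D$, which proves the upper bound.

For the lower bound, run the planner for $T$ steps with $\xi=0$. For at least $3\theta T/4$ branching times $t$, the subtree of $y_t$ is uncrowded at the end of the run. In each such subtree, change one unrevealed bonus at depth $H$ to $1$. This leaves the run unchanged.

At these times $Y(y_t)=\gamma^H$. A path from $x_{t+1}$ meets at most one nonzero bonus, at distance at least $H+1$. Hence (5) gives $\Delta_t\ge(1-\gamma)\gamma^H/2\gtrsim n^{-\alpha}$. □

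For $\kappa>1$, retaining the search tree therefore gains a deterministic planner at most a constant factor in the worst case. The case $\kappa=1$ is different.

**Proposition 2.** *Consider optimistic planning, which always expands a leaf maximizing $u_{x_t}(w)+e_{|w|}$ and follows a known word of highest $u$-value. Suppose that it retains the subtree of the executed action. On $\mathcal P(1,c)$, for $n\ge2c'$,*
$$\sum_{t=0}^\infty\Delta_t\le\frac{\gamma^{n/c'-1}}{(1-\gamma)^2}.$$

*Proof.* Some leaf has zero loss. By (2), every word $w$ expanded at time $t$ thus satisfies $u_{x_t}(w)\ge V^*(x_t)-e_{|w|}$.

Measure levels from $x_0$, and let $s$ be the first time at which a node of level $m$ is expanded. Then $G_s\le e_{m-s}$. A node of level $m$ expanded at a time $t\ge s$ is reached from $x_s$ by a word $zw$, where $z=a_s\cdots a_{t-1}$. The planner keeps its plan, so Proposition 1 gives
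$$\ell_{x_s}(zw)\le G_s+\gamma^{t-s}e_{m-t}\le2e_{m-s}.$$
By (3), at most $c'$ nodes of each level are ever expanded.

By the end of step $t$, some level $m\ge n(t+1)/c'-1$ has therefore been reached, first at a time $s\le t$. Proposition 1 gives
$$\Delta_t\le\gamma^{s-t}G_s\le\frac{\gamma^{(n/c'-1)(t+1)}}{1-\gamma}.$$
Summing over $t$ concludes the proof. □

## 4 Randomized planning

### 4.1 The algorithm

Half of the budget goes to a sweep from the current state. The rest goes to small sweeps, called *probes*, started at random nodes. Put
$$L_t=\min(t+1,\lceil\log n\rceil),\qquad I_t=\lceil\log_2L_t\rceil.$$
For $0\le i\le I_t$, the share of the budget given to probes of size $2^i$ is
$$\omega_{t,i}=\frac1{10}\left(\frac1{(i+1)^2}+\frac1{I_t+1}+\frac1{(I_t-i+1)^2}\right).$$
These shares sum to less than $1/2$. The three terms serve the cases $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively.

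> **Algorithm 2: Planning with random probes, at time $t$**
>
> 1. Run the *main sweep* from $x_t$ with budget $\lfloor n/2\rfloor$.
> 2. For $i=0,\dots,I_t$, repeat independently $\lfloor\omega_{t,i}n2^{-i}\rfloor$ times: draw $w$ uniformly among the nodes expanded in step 1, and sweep from $x_tw$ with budget $2^i$. Prefix the words found with $w$.
> 3. Let $p_t$ be a non-empty word of highest $u_{x_t}$-value among the words found and, if $t>0$, the remainder of $p_{t-1}$.
> 4. Execute the first letter of $p_t$.

The algorithm does not use $\kappa$, $c$ or $T$. Between steps it stores only the time, the plan and the plan's rewards.

### 4.2 Analysis

**Theorem 2.** *For every system in $\mathcal P(\kappa,c)$, every initial state, and all $n\ge2$ and $T\ge1$, Algorithm 2 satisfies*
$$R(n,T)\lesssim\frac TL\,\Lambda(L)\,n^{-\alpha}.$$

Assume that $n$ is large. The main sweep ensures $\Delta_t\le G_t\le e_D$. For each integer *scale* $j\ge0$, define
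$$Z_j(x)=\{w\in A^D:\ell_x(w)\le e_{D+j}\}\subseteq B_D(x).$$
We call $x$ *$j$-sparse* if $|Z_j(x)|\le\sqrt n$. Put $W=\lfloor D/8\rfloor$.

The first lemma says that leaving a sparse state along a good path buys $W$ decisions for the price of one.

**Lemma 2.** *If $x_t$ is $j$-sparse and $\sum_{i\ge0}\gamma^i\Delta_{t+i}\le\frac12e_{D+j}$, then*
$$\sum_{i=0}^{W-1}\Delta_{t+i}\lesssim e_D.$$

*Proof.* The terms with $i<j+k$ contribute at most $\gamma^{-j-k}e_{D+j}=\gamma^{-k}e_D$.

Now let $j+k\le i<W$, and put $y=x_{t+i}$ and $z=a_t\cdots a_{t+i-1}$. We show that the main sweep from $y$ completes level $D+W$. Take $w\in B_d(y)$ with $D<d\le D+W$. By (1), the hypothesis and Lemma 1,
$$\ell_{x_t}(zw)\le\tfrac12e_{D+j}+3e_{i+d}\le e_{D+j}.$$

Write $w=w'w''$ with $|w'|=D-i$. Then $zw'\in Z_j(x_t)$, so there are at most $\sqrt n$ possibilities for $w'$. Moreover $|w''|\le2W$, and (1) gives $\ell_{yw'}(w'')\le3e_{|w''|}$. By (3), each $w'$ admits at most $c_1\kappa^{2W}$ such words $w''$. Since $\kappa^{2W}\le\kappa^{D/4}\le n^{1/4}$,
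$$\sum_{d=0}^{D+W}|B_d(y)|\le\frac n4+c_1n^{3/4}\le\lfloor n/2\rfloor.$$
Thus $\Delta_{t+i}\le e_{D+W}$. These terms contribute at most $W\gamma^We_D\lesssim e_D$. □

Put $i(j)=\lceil\log_2(c_1\kappa^{j+k})\rceil$, so that $2^{i(j)}\asymp\kappa^j$. We say that scale $j$ is *available* at time $t$ if $i(j)\le I_t$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on everything before step $t$.

**Lemma 3.** *Let $j$ be available at time $t$, and let $q_{t,j}=\frac12\omega_{t,i(j)}2^{-i(j)}$.*

*(a) We have $\mathbb P_t(G_t\le e_{D+j+k})\ge q_{t,j}$.*

*(b) If $x_t$ is not $j$-sparse, then $\mathbb E_t\Delta_t\le3e_{D+j}$.*

*Proof.* By Lemma 1, a probe of size $2^{i(j)}$ started at $w\in B_D(x_t)$ ensures
$$G_t\le\ell_{x_t}(w)+e_{D+j+k}.$$
Since $1/q_{t,j}\lesssim(\log n)^2$, there are $\lfloor2nq_{t,j}\rfloor\ge nq_{t,j}$ probes of this size. Each selects a given node of $B_D(x_t)$ with probability at least $2/n$. They all miss a set $Z\subseteq B_D(x_t)$ with probability at most $\exp(-2q_{t,j}|Z|)$.

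For (a), let $Z$ consist of one word of zero loss, and use $1-e^{-2q}\ge q$ for $0\le q\le1/2$.

For (b), let $Z=Z_j(x_t)$. If $Z$ is hit, then $\Delta_t\le2e_{D+j}$. It is missed with probability at most $\exp(-2q_{t,j}\sqrt n)$. For $n$ large this is at most $\gamma^j$, because availability implies $\gamma^j\gtrsim(\log n)^{-\alpha}$. As $\Delta_t\le e_D$ in every case, (b) follows. □

*Proof of Theorem 2.* Let $j_t$ be the smallest available scale at which $x_t$ is sparse, if there is one. Call $t$ a *discovery* if $j_t$ exists and $G_t\le e_{D+j_t+k}$. We claim that, for $t<T$,
$$\mathbb E_t\Delta_t\lesssim e_D\Big(L_t^{-\alpha}+\Lambda(L)\,\mathbb P_t(t\text{ is a discovery})\Big).\tag{6}$$

Suppose first that $j_t$ does not exist. If no scale is available, then $L_t\lesssim1$ and the bound $\Delta_t\le e_D$ suffices. Otherwise the largest available scale $j$ satisfies $\kappa^j\gtrsim L_t$, and Lemma 3(b) gives $\mathbb E_t\Delta_t\lesssim e_DL_t^{-\alpha}$.

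Suppose next that $j_t=j$. Then $\mathbb E_t\Delta_t\lesssim\gamma^je_D$. This is immediate if $j=0$, and otherwise follows from Lemma 3(b) at scale $j-1$. By Lemma 3(a), a discovery has probability at least $q_{t,j}$. With $i=i(j)$,
$$\frac{\gamma^j}{q_{t,j}}\lesssim\frac{2^{i(1-\alpha)}}{\omega_{t,i}}\lesssim
\begin{cases}
(i+1)^2\,2^{i(1-\alpha)}\lesssim1,&\alpha>1,\\
I_t+1\lesssim1+\log L,&\alpha=1,\\
(I_t-i+1)^2\,2^{i(1-\alpha)}\lesssim L^{1-\alpha},&\alpha<1.
\end{cases}$$
Each bound is of order $\Lambda(L)$, which proves (6).

Define *free* times recursively: $t$ is free unless $s<t<s+W$ for some free discovery $s$. Whether $t$ is free is determined before step $t$. Free discoveries are at least $W$ apart, so at most $\lceil T/W\rceil\lesssim T/L$ of them occur before $T$.

The algorithm keeps its plan. By Proposition 1, every discovery therefore satisfies the hypothesis of Lemma 2. It follows that the times that are not free contribute $\lesssim e_DT/L$.

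Summing (6) over the free times bounds their expected contribution by a constant times
$$e_D\left(\sum_{t<T}L_t^{-\alpha}+\Lambda(L)\frac TL\right).$$
Finally, $\sum_{t<T}L_t^{-\alpha}=\Lambda(L)+(T-L)L^{-\alpha}\le\Lambda(L)T/L$, and $e_D\asymp n^{-\alpha}$. □

**Remark 1.** The budget need not be known in advance. At each time, run steps 1 and 2 with budgets $2,4,8,\dots$ until interrupted, and include all the words found in step 3. If every time-step allows at least $n\ge4$ expansions, the run for the largest power of two not exceeding $n/2$ is always completed. The proof applies to that run, since additional candidates can only reduce $G_t$.

We now show that the rate cannot be improved. The bonuses are scattered so thinly that the planner rarely has a known one ahead of it.

**Theorem 3.** *For all $n\ge2$ and $T\ge1$ and every randomized planner, some system in $\mathcal P(\kappa,c)$ satisfies*
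$$R(n,T)\gtrsim\frac TL\,\Lambda(L)\,n^{-\alpha}.$$
*This holds even with unlimited memory and any distribution of the $nT$ expansions over time.*

*Proof.* In the construction of Section 3.2, let the bonuses be independent Bernoulli variables of mean $\rho=\eta/(nL)$, where $\eta>0$ is a small constant. It suffices to bound the regret averaged over $\xi$. Given the planner's history, the unrevealed bonuses remain independent with mean $\rho$.

Put $H'=H+\lfloor\log_\kappa L\rfloor$, so that $\kappa^{H'}\asymp nL$. The *zone* of time $t$ consists of $x_{t+1}$ and its descendants within distance $H'+k$. Call a branching time $t$ *open* if, when $a_t$ is chosen, the subtree of $y_t$ is uncrowded and the zone contains no revealed bonus equal to $1$.

The expected number of revealed ones is at most $2KnT\rho$. Each state belongs to at most $\min(T,H'+k+1)\lesssim L$ zones. For $\eta$ small enough, the expected number of times whose zone contains a revealed one is thus at most $\theta T/4$. At most $\theta T/4$ subtrees are crowded, so the expected number of open times is at least $\theta T/2$.

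Condition on the history up to the choice of $a_t$ at an open time. Let $F$ be the event that all bonuses in the zone are zero. The zone has $\lesssim nL$ states by (4), so $\mathbb P(F)\ge1/2$ for $\eta$ small enough. On $F$,
$$Y(x_{t+1})\le e_{H'+k+1}\le\tfrac12\gamma^{H'}.$$

For $H\le d\le H'$, let $E_d$ be the event that some unrevealed bonus at depth $d$ below $y_t$ equals $1$. It is independent of $F$, and for $\eta$ small enough,
$$\mathbb P(E_d)\ge1-\exp\Big(-\frac{\rho\kappa^d}{2K}\Big)\ge\frac{\rho\kappa^d}{4K}.$$
On $F$, inequality (5) and $\Delta_t\ge0$ give
$$\Delta_t\ge\frac14\max_{H\le d\le H'}\gamma^d\mathbf 1_{E_d}\ge\frac{1-\gamma}4\sum_{d=H}^{H'}\gamma^d\mathbf 1_{E_d}.$$
The conditional expected regret at an open time is therefore at least a constant times
$$\rho\sum_{d=H}^{H'}(\gamma\kappa)^d\asymp\frac{n^{-\alpha}}L\sum_{j=0}^{\lfloor\log_\kappa L\rfloor}\kappa^{j(1-\alpha)}\asymp\frac{n^{-\alpha}\Lambda(L)}L.$$
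Summing over the open times concludes the proof. □

**Remark 2.** The condition $\alpha<1$ is equivalent to $\gamma\kappa>1$. In this regime, for $T\ge\log n$, a deterministic planner needs order $n\log n$ expansions per step to match the guarantee that Algorithm 2 obtains with $n$.

## 5 Planning without memory

A planner is *memoryless* if it runs the same procedure at every step, with fresh randomness. The procedure receives the current state and explores its look-ahead tree, observing both states and rewards. These planners are the randomized versions of the policies considered in [HM08]. Such a planner forgets a discovery as soon as it moves, and has to repeat it several times in a row to profit from it.

**Theorem 4.** *There is a memoryless planner such that, on $\mathcal P(\kappa,c)$,*
$$R(n,T)\lesssim Tn^{-\alpha}\exp\big(-C^{-1}\sqrt{\log L}\big).$$
*If $\kappa$ is an integer, then for all $n,T$ and every memoryless planner, some system in $\mathcal P(\kappa,c)$ satisfies*
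$$R(n,T)\gtrsim Tn^{-\alpha}\exp\big(-C\sqrt{\log L}\big).$$

*Proof of the upper bound.* Modify Algorithm 2 by ignoring the previous plan and taking $L_t=\lceil\log n\rceil$ at all times. Lemmas 2 and 3 remain valid with the same proofs.

Let $j=\lfloor\eta\sqrt{\log L}\rfloor$ and $h=j+k$. For $n$ large, scale $j$ is available and $h\le W$. The probability $q=q_{t,j}$ does not depend on $t$ and satisfies $q\ge\exp(-Ch)$. We choose the constant $\eta>0$ small enough that $hq^{-h}\lesssim\sqrt L$.

Scan the trajectory from time $0$. If $x_t$ is not $j$-sparse, move on to $t+1$; the expected regret of this step is at most $3e_{D+j}$. Otherwise start a *trial* of $h$ steps, which succeeds if $G_s\le e_{D+h}$ at each of them. By Lemma 3(a), its conditional probability of success is at least $q^h$.

After a failure, resume the scan at $t+h$, having incurred regret at most $he_D$. After a success,
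$$\sum_{i\ge0}\gamma^i\Delta_{t+i}\le\frac{e_{D+h}+\gamma^he_D}{1-\gamma}\le\tfrac14e_{D+j}.$$
In that case resume at $t+W$, having incurred regret $\lesssim e_D$ by Lemma 2.

At most $\lceil T/W\rceil$ successful trials start before $T$. The expected number of trials starting before $T$ is therefore at most $q^{-h}\lceil T/W\rceil$. We obtain
$$R(n,T)\lesssim e_D\big(T\gamma^j+hq^{-h}T/L\big)\lesssim Tn^{-\alpha}\big(\gamma^j+L^{-1/2}\big).\qquad\square$$

*Proof of the lower bound.* Use the systems of Section 3.2 with $g_t=\kappa$ for all $t$. For an integer $j$, let $N=N(j)$ be the smallest integer with $\kappa^N\ge Kn2^j$. Choose the smallest $j\ge2$ such that
$$2^{j(j-1)}\ge2\min(T,N).$$
Since $\min(T,N)\lesssim L+j$, we have $j\lesssim1+\sqrt{\log L}$. Put
$$P=\frac{\gamma^{j+N-1}}{2(1-\gamma^{j+N})},\qquad\delta=\frac{(1-\gamma)^2P}2.$$
Then $\delta\le1/2$ and $\delta\gtrsim n^{-\alpha}\exp(-Cj)$.

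Let $\xi_0$ equal $\delta$ on words ending in $1$, and zero elsewhere. Under $\xi_0$, the procedure started at $x$ sees at most $Kn$ states other than $x$. Hence there is a word $w_0\in\{1,\dots,\kappa\}^N$ such that, with probability at least $1-2^{-j}$, it sees no state $xw$ with $w$ ending in $w_0$. Give $x$ a *colour* consisting of the first such $w_0$ and one bit, which records whether actions other than $1$ have total probability greater than $2^{-j}$.

We can name the states so that they all have the same colour, by the Ramsey argument used for identifiers in [NS95]. Order words by length and then lexicographically, and let $s$ be the number of words of length at most $n$. The colour of $x$ depends only on the names of the $s$ states $xw$ with $|w|\le n$. Assigning names in increasing order thus defines a finite colouring of the $s$-element subsets of $\mathbb N$. By Ramsey's theorem, some infinite set has all its $s$-element subsets of one colour. Name all the states in increasing order from this set. The map $w\mapsto xw$ preserves the order, so every state has that colour.

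If actions other than $1$ have probability greater than $2^{-j}$, the total regret under $\xi_0$ is at least $T\delta2^{-j-1}$, and we are done.

Otherwise, parse each word from left to right into alternating phases, starting with a waiting phase. A *waiting phase* lasts until it contains $j$ consecutive letters $2$. It is followed by an *excursion* of exactly $N$ letters. Obtain $\xi_1$ from $\xi_0$ by adding a *prize* of $1/2$ at the end of every excursion that spells $w_0$. Call a state waiting if the next letter belongs to a waiting phase.

From a waiting state $x$, every prize lies at some $xw$ with $w$ ending in $w_0$. With the same random choices, the procedure thus behaves identically under $\xi_0$ and $\xi_1$, except with probability at most $2^{-j}$. Under $\xi_1$ it consequently chooses an action other than $1$ with probability at most $2^{1-j}\le1/2$.

An excursion therefore starts at any given time with probability at most $2^{-j(j-1)}$. By the choice of $j$, for each $t<T$ the state $x_t$ is waiting with probability at least $1/2$. So with probability at least $1/4$, it is waiting and $a_t=1$.

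From a waiting state one can collect discounted prizes of at least $P$, but at most $\gamma P$ if the first action is $1$. The bonuses $\xi_0$ contribute at most $\delta/(1-\gamma)$. Action $1$ thus has regret at least
$$\frac12\Big((1-\gamma)P-\frac\delta{1-\gamma}\Big)\ge\frac\delta2.$$
The total regret under $\xi_1$ is at least $T\delta/8$, which concludes the proof. □

## 6 Conclusions and future works

The worst case for one decision cannot be repeated at every step against a planner that randomizes and keeps its plan. Theorems 2 and 3 determine the resulting gain up to constants, for every budget, trajectory length and branching factor $\kappa>1$. Theorems 1 and 4 show that neither memory nor randomization achieves it alone.

Our constants grow quickly as $\gamma\to1$, and we have not evaluated the algorithm numerically. The lower bound of Theorem 4 is proved only for integer $\kappa$, which includes the class of all systems. It would also be interesting to know whether Lemma 2 has an analogue for stochastic transitions, where the planner can no longer be sure of following the path it has discovered.
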